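# Less Hashing, Less Independence: Double Hashing with Linear Hash Families

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Double hashing replaces the $k$ hash functions of a Bloom filter by combinations $h_1+ih_2$ of two. We ask whether this costs anything when $h_1$ and $h_2$ come from a small family and the input is arbitrary. For fixed $k$ and a partitioned filter with rows indexed by $\mathbb F_q$, we show that it costs nothing asymptotically if both functions come from one family that is a vector space over $\mathbb F_q$. On every input, the false positive probability is within $O(q^{-\gamma_k})$, for some $\gamma_k>0$, of that given by $k$ independent members of the family. The same holds for the distribution function of a Count-Min estimate. Neither linearity nor partitioning can be dropped. With a general pairwise independent family, logarithmically many rows can be no better than two, up to a constant factor; this disproves the Count-Min theorem of Kirsch and Mitzenmacher. In a large unpartitioned filter with $c$ bits per item, the functions $Ax+B \bmod p$ give false positive probability $\Omega(1/c^2)$ for the query $0$ against the items $1,\dots,n$, for every fixed $k\ge2$.

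**Keywords:** Bloom filters; double hashing; pairwise independence; Gowers norms

## 1. INTRODUCTION

A Bloom filter [3] represents a set by hashing each item to $k$ bits, and a Count-Min sketch [7] estimates frequencies by hashing each item to $k$ counters. There are two standard ways to make the hashing cheaper. One is to use *simpler* functions, such as those of Carter and Wegman [5]. The other is to use *fewer* functions: compute only $h_1$ and $h_2$, and take $g_i=h_1+ih_2$ as the $i$th hash function. Following experiments of Dillinger and Manolios [8], Kirsch and Mitzenmacher [12] proved that this leaves the asymptotic false positive probability of a Bloom filter unchanged, provided that $h_1$ and $h_2$ are fully random.

We ask whether the two savings can be combined. If $h_1$ and $h_2$ are drawn from a simple family, do the $g_i$ perform as well as $k$ independent draws from that family, on every input? There are reasons for doubt. The $g_i$ form an arithmetic progression, so any two determine the rest. A false positive typically involves the query and $k$ different stored items, whereas a pairwise independent family controls only two items at a time.

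Our main result is that the answer is yes for *linear* families, meaning vector spaces of functions with values in a finite field $\mathbb F_q$, provided that each $g_i$ has its own row of the table and $k$ is fixed as $q\to\infty$. Dot-product hashing, polynomial hashing and simple tabulation all give linear families. The result assumes no independence across items. It applies to every event that imposes a separate condition on the collisions in each row. As one consequence, two draws from a 4-wise independent linear family give asymptotic false positive probability at most $2^{-k}$ with $1.5k$ bits per item, for every fixed $k$. Fully random hashing needs about $1.44k$ bits per item.

The reason is that a row of the table does not change its behavior when its hash function is multiplied by a nonzero scalar. Up to scalars, the $g_i$ are the images of $k$ fixed points under a random Möbius transformation. We show that such points behave independently under all product tests, although three of them determine the others. The error bound is a power of $q$, but the exponent is very small, so the result is an asymptotic one and gives no numerical guarantee at practical table sizes.

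We also show that both provisos matter. If the $g_i$ share one array, then double hashing with the functions $Ax+B \bmod p$ fails on consecutive integers. For one query, the false positive probability is polynomial rather than exponential in the number of bits per item, and adding $i^2$ or $i^3$ to $g_i$ does not cure this for $k$ proportional to that number. If linearity is replaced by pairwise independence, then $O(\log q)$ rows may be no better than two, up to a factor of two. It follows that Theorem 9.1 of [12], which asserts a Count-Min guarantee for every pairwise independent family, is false as stated. The Bloom filter theorems of [12] are not affected.

We begin with definitions and the case of three rows, and then prove the general theorem. We next apply it to partitioned filters, give the two counterexamples, and finish with Count-Min sketches.

Several earlier works study Bloom filters with simple hash functions. Chung, Mitzenmacher and Vadhan [6] obtain the ideal false positive probability from universal hashing when the items have enough entropy. They also bound the worst case for independent draws from a family of limited independence. Aamand and Thorup [1] handle every input using $k$ independent simple tabulation functions. Our theorem carries such worst-case analyses of partitioned filters over to two functions. Apart from the statement in [12] that we disprove, we know of no earlier bound for double hashing with, say, dot-product functions that covers every input and decays exponentially in $k$. Almeida [2] recommends partitioned filters, partly because double hashing can produce repeated or overlapping indices in a shared array. Those effects vanish as the array grows, whereas ours persists. Our construction of a bad family is in the tradition of Pătraşcu and Thorup [13].

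The analytic part of our proof is an instance of Peluse's degree-lowering method [14], developed further in [15] and recently in [11]. It also uses the algebra of dual functions from [10, 16]. Related counting problems include progressions with a reciprocal term [4] and projective copies of a pattern in a small set [17]. We give the argument in full, since we need it in every characteristic and uniformly in the multipliers.

## 2. BLOOM FILTERS AND LINEAR FAMILIES

Let $U$ be a finite universe, let $\mathbb F=\mathbb F_q$, and write $[k]=\{0,\dots,k-1\}$. A *family* is a probability distribution on functions $h:U\to\mathbb F$. It is *$t$-wise independent* if the values at any $t$ distinct items are independent and uniform. It is *linear* if it is the uniform distribution on an $\mathbb F$-subspace $V$ of $\mathbb F^U$. The following families are linear:

- the dot-product functions $x\mapsto\langle A,x\rangle+B$ on $U=\mathbb F^N$, which are pairwise independent;
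- the functions $x\mapsto \mathrm{Tr}(P(x))$ on an extension field $U$ of $\mathbb F$, where $P\in U[x]$ has degree less than $t$ and $\mathrm{Tr}$ is the trace to $\mathbb F$, which are $t$-wise independent;
- simple tabulation with $b$-bit values, viewed as elements of $\mathbb F_{2^b}$;
- fully random functions.

Multiply-shift hashing and hashing with two different moduli are not linear in this sense.

A *partitioned Bloom filter* with hash functions $g_0,\dots,g_{k-1}$ has $k$ rows of $q$ bits. To store a set $S$ of $n$ items, it sets bit $g_i(x)$ of row $i$ for each $x\in S$ and $i\in[k]$. For $z\notin S$, the *false positive event* $\mathcal F(z)$ is that $g_i(z)\in g_i(S)$ for all $i$.

Fix distinct multipliers $a_0,\dots,a_{k-1}\in\mathbb F$. The *partition scheme* draws $h_1,h_2$ independently from a family and sets
$$g_i=h_1+a_ih_2 .$$
For prime $q$ and $a_i=i$, this is the scheme of [12]. We compare it with the *reference scheme*, in which the $g_i$ are $k$ independent draws from the same family.

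A complex-valued function is *bounded* if its modulus is at most $1$. A *test* is a bounded function $T$ on $V$ such that $T(\lambda h)=T(h)$ for all $\lambda\ne0$. Any bounded function that depends only on which pairs of items collide under $h$ is a test. In particular, the indicator of $h(z)\in h(S)$ is a test, and the indicator of $\mathcal F(z)$ is a product of $k$ tests, one for each row.

## 3. A CHANGE OF BASIS, AND THE CASE OF THREE ROWS

Let $V$ be a linear family and suppose that $q\ge2k$. Choose the following independently and uniformly:
$$u,v\in V,\qquad X\in\mathbb F,\qquad Y\in\mathbb F\setminus\{0\},\qquad s\in\mathbb F\setminus\{a_0,\dots,a_{k-1}\}.$$
Set
$$h_2=u+Xv,\qquad h_1=Yv-s(u+Xv).$$
For each value of $(X,Y,s)$, the map $(u,v)\mapsto(h_1,h_2)$ is a bijection of $V^2$. Hence $h_1$ and $h_2$ are independent uniform members of $V$. Writing $b_i=1/(a_i-s)$, we have
$$h_1+a_ih_2=(a_i-s)\bigl(u+(X+b_iY)v\bigr).$$
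Tests ignore the factor $a_i-s$. For tests $T_0,\dots,T_{k-1}$ we therefore obtain
$$\mathbf E\prod_{i}T_i(g_i)=\mathbf E\prod_i f_i(X+b_iY),\qquad\text{where } f_i(w)=T_i(u+wv).\tag{1}$$
The functions $f_i$ depend only on $(u,v)$, and their arguments depend only on $(X,Y,s)$.

Let $m_i=\mathbf E_w f_i(w)$, where $w$ is uniform in $\mathbb F$, and let $h$ be uniform in $V$. The $q$ functions $u+wv$ are uniform in $V$ and pairwise independent. So $m_i$ has mean $\mathbf E\,T_i(h)$ and variance at most $1/q$. Replacing one factor at a time gives
$$\Bigl|\mathbf E\prod_i m_i-\prod_i\mathbf E\,T_i(h)\Bigr|\le kq^{-1/2}.\tag{2}$$

This already settles the case $k=3$. The Möbius transformation $a\mapsto X+Y/(a-s)$ determines $(X,Y,s)$, and is itself determined by its values at three points. Thus $(X+b_iY)_{i\in[3]}$ is uniform on $q(q-1)(q-3)$ of the $q^3$ possible triples. The right side of (1) is then $\mathbf E[m_0m_1m_2]+O(1/q)$, and (2) shows that the three rows behave independently.

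For $k\ge4$, the vector $(X+b_iY)_i$ takes fewer than $q^3$ values and is far from uniform. We use instead that $b=(b_i)_i$ rarely satisfies any fixed linear relation:
$$\mathbf{Pr}(\xi\cdot b=0)\le\frac{k-1}{q-k}\le\frac{2k}q\qquad\text{for every nonzero }\xi\in\mathbb F^k.\tag{3}$$
Indeed, the numerator of $\sum_i\xi_i/(a_i-s)$ is a polynomial in $s$ of degree at most $k-1$. It is nonzero at $s=a_i$ whenever $\xi_i\neq0$, so it has at most $k-1$ roots.

## 4. A GENERAL TRANSFER THEOREM

Put $\gamma_k=8^{-k^2}$ and $\delta(k,q)=6q^{-\gamma_k}$.

**Theorem 4.1.** *Let $V$ be a linear family over $\mathbb F_q$, let $k\ge2$, and let $a_0,\dots,a_{k-1}\in\mathbb F_q$ be distinct. If $h,h_1,h_2$ are independent uniform members of $V$, then for all tests $T_0,\dots,T_{k-1}$,*
$$\Bigl|\mathbf E\prod_{i\in[k]}T_i(h_1+a_ih_2)-\prod_{i\in[k]}\mathbf E\,T_i(h)\Bigr|\le\delta(k,q).$$

**Remark 1.** The bound does not depend on the universe, the family, the multipliers or the tests. Scale invariance is needed. If $V$ consists of the constant functions modulo a prime, $a_i=i$, and each $T_i$ is the indicator of an interval of density $1/2$, then the first expectation is $\Omega(1/k)$ rather than about $2^{-k}$.

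We deduce the theorem from the following lemma.

**Lemma 4.1.** *Let $k\ge2$ and $0<\eta\le1$. Let $b$ be a random vector in $\mathbb F^k$ with distinct coordinates, such that $\mathbf{Pr}(\xi\cdot b=0)\le\eta$ for every nonzero $\xi\in\mathbb F^k$. Let $X,Y$ be uniform in $\mathbb F$, with $X,Y,b$ independent. Then for all bounded $f_0,\dots,f_{k-1}:\mathbb F\to\mathbb C$,*
$$\Bigl|\mathbf E\prod_jf_j(X+b_jY)-\prod_j\mathbf Ef_j\Bigr|\le5\eta^{\gamma_k}.$$

*Proof of Theorem 4.1.* The difference in question is at most $2$, so we may assume that $q^{-\gamma_k}<1/3$. Then $q>3^{8^{k^2}}$, which implies $q\ge2k$ and $(k+2)q^{-1/2}\le\frac12q^{-\gamma_k}$.

Letting $Y$ range over all of $\mathbb F$ changes the right side of (1) by at most $2/q$. For each $(u,v)$, apply Lemma 4.1 with $\eta=2k/q$, as (3) allows. Then apply (2). Since $(2k)^{\gamma_k}\le1.1$, the total error is at most
$$2/q+5(2k/q)^{\gamma_k}+kq^{-1/2}\le6q^{-\gamma_k}.\qquad∎$$

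For the proof of Lemma 4.1, fix a nontrivial additive character $\psi$ of $\mathbb F$. Write $\hat f(\theta)=\mathbf E_wf(w)\psi(-\theta w)$ and $\|f\|_2^2=\mathbf E_w|f(w)|^2$. The Gowers norms [9] are defined by
$$\|f\|_{U^1}=|\mathbf Ef|,\qquad\|f\|_{U^{\nu+1}}^{2^{\nu+1}}=\mathbf E_t\bigl\|f\cdot\overline{f(\cdot+t)}\bigr\|_{U^\nu}^{2^\nu}.$$
Let $\mathcal A_1$ be the set of bounded constant functions. Let $\mathcal A_{\nu+1}$ be the convex hull of the functions
$$w\mapsto\mathbf E_t\,G(w+t)u_t(w),\tag{4}$$
where $G$ is bounded and $u_t\in\mathcal A_\nu$ for each $t\in\mathbb F$. The next lemma collects standard facts.

**Lemma 4.2.**

1. *$\mathcal A_\nu$ consists of bounded functions and is closed under translation, conjugation and multiplication.*
2. *For each bounded $f$ there is $u\in\mathcal A_\nu$ with $\|f\|_{U^\nu}^{2^\nu}=\mathbf E_wf(w)u(w)$.*
3. *If $k\ge2$, $b_0,\dots,b_{k-1}\in\mathbb F$ are distinct, and the $f_j$ are bounded, then $|\mathbf E_{X,Y}\prod_jf_j(X+b_jY)|\le\|f_i\|_{U^{k-1}}$ for each $i$. In particular, $|\mathbf Ef_i|\le\|f_i\|_{U^{k-1}}$.*

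*Proof.* We prove the first two items by induction on $\nu$. In the first, only multiplication needs checking. The product of two functions of the form (4) is
$$\mathbf E_r\,\mathbf E_t\,\bigl[G(w+t)G'(w+t+r)\bigr]\,u_t(w)u'_{t+r}(w),$$
which is an average over $r$ of functions of the form (4).

For the second, take $u=\overline{\mathbf Ef}$ when $\nu=1$. In the inductive step, let $u_t$ be the function supplied for $f\cdot\overline{f(\cdot+t)}$, and use (4) with $G=\bar f$.

For the third, we induct on $k$. When $k=2$, the two arguments are independent and uniform. When $k>2$, choose $l\ne i$ and replace $X$ by $X-b_lY$, so that we may assume $b_l=0$. The Cauchy–Schwarz inequality in $X$ bounds the square of the left side by
$$\mathbf E_t\,\mathbf E_{X,Y}\prod_{j\ne l}f_j(X+b_jY)\overline{f_j(X+b_jY+b_jt)}.$$
By induction, this is at most $\mathbf E_t\|f_i\cdot\overline{f_i(\cdot+b_it)}\|_{U^{k-2}}$. Since $b_i\ne0$, Jensen's inequality bounds it by $\|f_i\|_{U^{k-1}}^2$. The last assertion follows on taking $f_j=1$ for $j\ne i$. ∎

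*Proof of Lemma 4.1.* Write $W_j=X+b_jY$. Each $W_j$ is uniform, and adding the same constant to all of them preserves their joint distribution. For a tuple $f=(f_j)_j$, define
$$\Lambda(f)=\mathbf E\prod_jf_j(W_j),\qquad\Delta(f)=\Lambda(f)-\prod_j\mathbf Ef_j .$$
Both are multilinear. Call a function *simple* if it is a bounded constant times an additive character, possibly the trivial one. Let $\epsilon_r\le2$ be the supremum of $|\Delta(f)|$ over bounded tuples with at most $r$ entries that are not simple. We must bound $\epsilon_k$.

We start with $\epsilon_1$. If $f_j(w)=\psi(\xi_jw)$ for all $j$, then $\Lambda(f)=\mathbf 1(\sum_j\xi_j=0)\,\mathbf{Pr}(\xi\cdot b=0)$. Hence $|\Delta(f)|\le\eta$, and $\Delta(f)=0$ unless $\sum_j\xi_j=0$. If one entry is an arbitrary bounded function, expand it in characters. Only one term can contribute, and its coefficient has modulus at most $1$. Thus $\epsilon_1\le\eta$.

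Now let $2\le r\le k$ and put $\epsilon=\epsilon_{r-1}$. Fix a set of $r$ positions and two distinct positions $i,l$ in it. Call a tuple *admissible* if it is bounded and its entries outside this set are simple. Let $e_\nu$ be the supremum of $|\Delta(f)|$ over admissible tuples with $f_i\in\mathcal A_\nu$. Constants are simple, so $e_1\le\epsilon$.

For a tuple $f$ and a position $j$, define
$$D_j(w)=\mathbf E\Bigl[\prod_{j'\ne j}f_{j'}(W_{j'})\Bigm|W_j=w\Bigr]-\prod_{j'\ne j}\mathbf Ef_{j'} .$$
Write $f[j\leftarrow\phi]$ for $f$ with its $j$th entry replaced by $\phi$. If $f$ is bounded, then $|D_j|\le2$ and
$$\Delta(f[j\leftarrow\phi])=\mathbf E_w\phi(w)D_j(w)\quad\text{for all }\phi,\qquad\text{so}\quad|\Delta(f)|\le\|D_j\|_2.\tag{5}$$

We first bound $e_{\nu+1}$ in terms of $e_\nu$. By convexity it suffices to consider an admissible $f$ in which $f_i$ has the form (4). Put $\phi=\overline{D_l}/2$ and $f'=f[l\leftarrow\phi]$. Replacing $f_l$ by a character leaves at most $r-1$ entries that are not simple. So (5) gives $|\hat\phi(\theta)|\le\epsilon/2$ for all $\theta$, including $\theta=0$. By (5) again,
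$$\tfrac12\|D_l\|_2^2=\Delta(f')\le|\Lambda(f')|+\epsilon/2.\tag{6}$$
Substitute (4) into $\Lambda(f')$, and for each $t$ subtract $t$ from all the $W_j$. This gives
$$\Lambda(f')=\mathbf E\Bigl[G(W_i)\;\mathbf E_t\,u_t(W_i-t)\prod_{j\ne i}f'_j(W_j-t)\Bigr].$$
The Cauchy–Schwarz inequality removes $G$ and yields $|\Lambda(f')|^2\le\mathbf E_{t,t'}\Lambda(f^{t,t'})$, where
$$f_i^{t,t'}(w)=u_t(w-t)\overline{u_{t'}(w-t')},\qquad f_j^{t,t'}(w)=f'_j(w-t)\overline{f'_j(w-t')}\quad(j\ne i).$$
Each tuple $f^{t,t'}$ is admissible, and its $i$th entry lies in $\mathcal A_\nu$ by Lemma 4.2. Hence $|\Lambda(f^{t,t'})|\le e_\nu+|\mathbf Ef_l^{t,t'}|$. By Parseval's identity,
$$\mathbf E_{t,t'}\bigl|\mathbf Ef_l^{t,t'}\bigr|^2=\sum_\theta|\hat\phi(\theta)|^4\le(\epsilon/2)^2 .$$
Therefore $|\Lambda(f')|^2\le e_\nu+\epsilon/2$. Together with (5) and (6), this gives
$$e_{\nu+1}^2\le2(e_\nu+\epsilon/2)^{1/2}+\epsilon .$$
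Set $E_\nu=\max(e_\nu,\epsilon)$. If $E_\nu\le1$, the last inequality implies $E_{\nu+1}\le2E_\nu^{1/4}$. If $E_\nu>1$, the same bound holds because $E_{\nu+1}\le2$. Starting from $E_1=\epsilon$, we obtain
$$e_{k-1}\le3\epsilon^{4^{2-k}}.\tag{7}$$

We next remove the restriction on $f_i$. Let $f$ be any admissible tuple and put $\kappa=D_i/2$. By (5), $|\mathbf E_w\kappa(w)u(w)|\le e_{k-1}$ for every $u\in\mathcal A_{k-1}$. The second item of Lemma 4.2 then gives $\|\kappa\|_{U^{k-1}}^{2^{k-1}}\le e_{k-1}$. The third item, applied for each value of $b$, gives
$$\tfrac12\|D_i\|_2^2=\Delta(f[i\leftarrow\bar\kappa])\le2\|\kappa\|_{U^{k-1}} .$$
By (5) and (7), it follows that
$$|\Delta(f)|\le2e_{k-1}^{2^{-k}}\le3\epsilon^{\beta},\qquad\text{where }\beta=2^{4-3k}\le1/4 .$$
The set of $r$ positions was arbitrary, so $\epsilon_r\le3\epsilon_{r-1}^\beta$. Since $3\cdot5^{1/4}<5$, induction gives $\epsilon_k\le5\eta^{\beta^{k-1}}\le5\eta^{\gamma_k}$. ∎

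## 5. CONSEQUENCES FOR SPECIFIC SCHEMES

### 5.1. Partition Schemes

In addition to single queries, we consider the *false positive rate*. Given a distribution $\mu$ on $U\setminus S$, let $R$ be the $\mu$-measure of the set of false positives under the partition scheme. Let $R^*$ be the same quantity under the reference scheme.

**Theorem 5.1.** *Consider the partition scheme with $k\ge2$ rows and a linear family $V$ over $\mathbb F_q$. Let $S$ be any set of $n$ items, let $z\notin S$, and put $\rho=\mathbf{Pr}(h(z)\in h(S))$ for $h$ uniform in $V$. Then:*

1. *$|\mathbf{Pr}(\mathcal F(z))-\rho^k|\le\delta(k,q)$.*
2. *If $V$ is pairwise independent, then $\mathbf{Pr}(\mathcal F(z))\le(n/q)^k+\delta(k,q)$.*
3. *If $V$ is 4-wise independent and $q\ge3n/2$, then $\mathbf{Pr}(\mathcal F(z))\le2^{-k}+\delta(k,q)$.*
4. *For every $\mu$ and every integer $\ell\ge1$, $|\mathbf E[R^\ell]-\mathbf E[(R^*)^\ell]|\le\delta(k,q)$.*

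**Remark 2.** Fix $k$ and a continuous function $\varphi$ on $[0,1]$. By the fourth item and the Weierstrass approximation theorem, $\mathbf E\varphi(R)-\mathbf E\varphi(R^*)\to0$ as $q\to\infty$, uniformly in $V$, $S$ and $\mu$. In particular, if $R^*$ converges in probability to a constant, then $R$ converges to the same constant.

*Proof.* The first item is Theorem 4.1 with every $T_i$ equal to the indicator of $h(z)\in h(S)$. The second follows from the union bound $\rho\le n/q$.

For the third, we may assume $q\ge54$, since otherwise $\delta(k,q)>1$. Put $\alpha=n/q\le2/3$. The Bonferroni inequality gives
$$\rho\le\frac nq-\binom n2\frac1{q^2}+\binom n3\frac1{q^3}\le\alpha-\frac{\alpha^2}2+\frac{\alpha^3}6+\frac{\alpha}{2q}\le\frac{40}{81}+\frac1{3q}\le\frac12 .$$

For the fourth, $\mathbf E[R^\ell]$ is the probability that $\ell$ independent queries $z_1,\dots,z_\ell$ drawn from $\mu$ are all false positives. Condition on the queries, and apply Theorem 4.1 to the indicator of $\{h(z_1),\dots,h(z_\ell)\}\subseteq h(S)$. ∎

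### 5.2. Schemes with a Shared Array

Now let all $k$ functions address one array of $p$ bits, where $p$ is prime. The event $\mathcal F(z)$ becomes $\{g_i(z):i\in[k]\}\subseteq\bigcup_jg_j(S)$. The *double hashing scheme* uses $g_i=h_1+ih_2$, and the *enhanced double hashing scheme* uses $g_i=h_1+ih_2+f(i)$ for a given function $f$. With fully random $h_1$ and $h_2$, both have the ideal asymptotic false positive probability [12, Theorem 5.2]. However, $\mathcal F(z)$ is no longer a product of tests, and the analogue of Theorem 5.1 fails on a very ordinary input.

**Theorem 5.2.** *Fix $k\ge2$ and $c>1$, and let $p\to\infty$ through primes with $p/n\to c$. Use a shared array of $p$ bits and the family of functions $x\mapsto Ax+B$ on $\mathbb F_p$. Let $S=\{1,\dots,n\}$ and $z=0$. Then:*

1. *With $k$ independent draws from the family, $\mathbf{Pr}(\mathcal F(z))\to\bigl(1-(1-1/c)^{k-1}\bigr)^k$.*
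2. *With double hashing, $\liminf\mathbf{Pr}(\mathcal F(z))\ge1/(13c^2)$.*
3. *With enhanced double hashing and $f(i)=i^D$ for a fixed integer $D\ge1$, $\liminf\mathbf{Pr}(\mathcal F(z))\ge1/(16c^4k^{2D+2})$.*

**Remark 3.** For $k=\lceil c\ln2\rceil$ and large $c$, the first quantity is $2^{-(1+o(1))k}$, while the other two are only polynomially small. The failure is therefore caused by double hashing. The same example works for dot-product hashing on a larger universe, using the items $(x,0,\dots,0)$.

*Proof.* We use Weyl's criterion: random vectors in $(\mathbb R/\mathbb Z)^N$ converge to the uniform distribution if each fixed nonzero Fourier coefficient tends to $0$. Write $e_p(x)=\exp(2\pi\sqrt{-1}\,x/p)$. A fixed nonzero integer vector is nonzero modulo all large $p$.

For the first item, write $g_j(x)=A_jx+B_j$. Condition on all the $A_j$ being nonzero, which has probability $1-O(1/p)$. The equation $g_j(x)=g_i(0)$ has no solution in $S$ when $i=j$. When $i\ne j$, its unique solution is $X_{ij}=(B_i-B_j)/A_j$.

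Let $(\xi_{ij})_{i\ne j}$ be a nonzero integer array. For some $j$, the linear form $\sum_{i\ne j}\xi_{ij}(B_i-B_j)$ is nonzero, and so it vanishes with probability $1/p$. Averaging over $A_j$ gives $\mathbf E\,e_p(\sum\xi_{ij}X_{ij})=O(1/p)$. Thus the $k(k-1)$ events $X_{ij}\in S$ are asymptotically independent, each with limiting probability $1/c$. A false positive occurs exactly when, for every $i$, at least one of the $k-1$ events with first index $i$ occurs. This proves the first item.

For the other two, write $h_1(x)=Ax+B$ and $h_2(x)=A'x+B'$. Condition on $A'$ and all the $A+jA'$ being nonzero, which again has probability $1-O(1/p)$. Put $y_j=1/(A+jA')$ and $r_j=B'y_j$. Then
$$g_j(x)=g_i(0)\iff x=(i-j)r_j+(f(i)-f(j))y_j.\tag{8}$$

We claim that the $2k$ numbers $r_j/p$ and $y_j/p$ are asymptotically independent and uniform modulo $1$. Applying (3) with $s=-A/A'$, each fixed nontrivial integer combination of the $y_j$ vanishes with probability $O(1/p)$. Consider $\mathbf E\,e_p(B'\,\xi\cdot y+\xi'\cdot y)$. If $\xi\ne0$, averaging over $B'$ shows that it is $O(1/p)$. If $\xi=0$ and $\xi'\ne0$, averaging over the nonzero scalar multiples of $(A,A')$ shows the same. This proves the claim.

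Suppose that $f=0$, and let $I=\{1,\dots,\lfloor n/k\rfloor\}$. If $r_j\in I$, then (8) has a solution in $S$ for every $i>j$. If $-r_j\in I$, it has one for every $i<j$. So a false positive occurs if $r_j\in I$ for one of the first $\lfloor k/2\rfloor$ indices and $-r_j\in I$ for one of the last $\lfloor k/2\rfloor$ indices. Since $\lfloor k/2\rfloor\ge k/3$, this event has limiting probability
$$\Bigl(1-\bigl(1-\tfrac1{ck}\bigr)^{\lfloor k/2\rfloor}\Bigr)^2\ge\bigl(1-e^{-1/(3c)}\bigr)^2\ge\Bigl(\frac5{18c}\Bigr)^2\ge\frac1{13c^2}.$$

Finally, let $f(i)=i^D$. Suppose that $r_0$ and $-r_{k-1}$ lie in $[1,n/(2k)]$, and that $y_0$ and $-y_{k-1}$ lie in $[1,n/(2k^D)]$. Then (8) has a solution in $S$ with $j=0$ for every $i>0$, and with $j=k-1$ for $i=0$. This event has limiting probability $(2ck)^{-2}(2ck^D)^{-2}$. ∎

## 6. PAIRWISE INDEPENDENCE WITHOUT LINEARITY

We return to partitioned filters. With any pairwise independent family, the reference scheme has false positive probability at most $(n/q)^k$. The next theorem shows that, without linearity, the partition scheme can lose the benefit of every row after the second.

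**Theorem 6.1.** *Fix $\alpha\in(0,1)$ and $C>0$. Let $p\to\infty$ through primes, with $n/p\to\alpha$ and $2\le k\le C\ln p$. Consider the partition scheme over $\mathbb F_p$ with $a_i=i$, a set $S$ of $n$ items, and $z\notin S$. Then:*

1. *If $h_1$ and $h_2$ are drawn independently from any pairwise independent families, then $\mathbf{Pr}(\mathcal F(z))\le(n/p)^2$.*
2. *There are two pairwise independent families, one for $h_1$ and one for $h_2$, for which $\mathbf{Pr}(\mathcal F(z))\ge\alpha^2-o(1)$.*
3. *There is a single pairwise independent family for which $\mathbf{Pr}(\mathcal F(z))\ge\alpha^2/2-o(1)$.*

The construction uses a set that contains many dilates of $\{1,\dots,k-1\}$.

**Lemma 6.1.** *Under the hypotheses of Theorem 6.1, there are sets $M,\Gamma\subseteq\mathbb F_p^*$ with $|M|=n$ and $|\Gamma|\ge(\alpha-o(1))p$, such that $i\lambda\in M$ and $(i\lambda)^{-1}\in M$ whenever $\lambda\in\Gamma$ and $1\le i<k$.*

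*Proof.* Write $\|\cdot\|$ for the distance to $0$ in $\mathbb R/\mathbb Z$. Divide $\mathbb R/\mathbb Z$ into $L=\lceil(\ln\ln p)^2\rceil$ equal arcs. Classify the $p-1$ homomorphisms $\chi:\mathbb F_p^*\to\mathbb R/\mathbb Z$ according to the arcs that contain $\chi(\ell)$ for the primes $\ell<k$. By Chebyshev's bound there are $O(\ln p/\ln\ln p)$ such primes, and hence $p^{o(1)}$ classes.

Subtract one member of a largest class from all its members. This gives $p^{1-o(1)}$ homomorphisms with $\|\chi(\ell)\|\le1/L$ for every prime $\ell<k$. At most $j$ homomorphisms have an image of size $j$, so for large $p$ we can choose one whose image has size at least $p^{1/3}$. Each $i$ with $1\le i<k$ has at most $\log_2k$ prime factors, counted with multiplicity. Therefore
$$\|\chi(i)\|\le\sigma,\qquad\text{where }\sigma=(\log_2k)/L=o(1).$$

For $\tau\in[0,1/2]$, the fraction of $\lambda\in\mathbb F_p^*$ with $\|\chi(\lambda)\|\le\tau$ is $2\tau+O(p^{-1/3})$. Choose $\tau=\alpha/2-o(1)$ so that there are at most $n$ such $\lambda$, and let $M$ be a set of size $n$ that contains them all. Then $\Gamma=\{\lambda:\|\chi(\lambda)\|\le\tau-\sigma\}$ has the required properties. ∎

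*Proof of Theorem 6.1.* The query collides with $S$ in row $0$ with probability at most $n/p$. Conditioned on $h_1$, each difference $g_1(x)-g_1(z)$ is uniform, so the query collides with $S$ in row $1$ with conditional probability at most $n/p$. This proves the first item.

For the construction, identify $S$ with the set $M$ of Lemma 6.1, and choose $s\in\mathbb F_p^*\setminus M$. Define
$$\phi_1(x)=\frac x{x-s},\qquad\phi_2(x)=\frac1{x-s}\quad(x\in S),\qquad\phi_1(z)=\phi_2(z)=0 .$$
Both maps are injective on $S\cup\{z\}$. For $j\in\{1,2\}$, choose a random map $\pi:S\cup\{z\}\to\mathbb F_p$ according to the following mutually exclusive cases.

- For each $x\in S$, with probability $1/p$, let $\pi$ be $\phi_j$ with its value at $x$ changed to $0$. We then say that $x$ is *moved*.
- With probability $1/p$, let $\pi$ be the indicator function of $S$.
- Otherwise, let $\pi=\phi_j$.

Any two distinct items collide under $\pi$ with probability exactly $1/p$. Let $\mathcal H_j$ be the distribution of $A\pi+B$, for independent uniform $A\in\mathbb F_p^*$ and $B\in\mathbb F_p$. Give all other items of $U$ independent uniform values. The pair of values at two distinct items of $S\cup\{z\}$ is uniform on the diagonal of $\mathbb F_p^2$ with probability $1/p$, and is otherwise uniform off the diagonal. Hence $\mathcal H_j$ is pairwise independent.

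Draw $h_1=A_1\pi_1+B_1$ from $\mathcal H_1$ and $h_2=A_2\pi_2+B_2$ from $\mathcal H_2$. With probability $(n/p)(1-1/p)$, the map $\pi_1$ has a moved item and $\pi_2$ is not the indicator of $S$. Condition on any such $\pi_1,\pi_2$. The moved item of $\pi_1$ collides with $z$ in row $0$. For every $x\in S$ that is moved in neither map,
$$g_i(x)-g_i(z)=\frac{A_1x+iA_2}{x-s}.$$
This vanishes at $x=i\lambda$, where $\lambda=-A_2/A_1$ is uniform in $\mathbb F_p^*$. So a false positive occurs whenever $\lambda\in\Gamma$ and none of $\lambda,2\lambda,\dots,(k-1)\lambda$ is a moved item. The latter condition excludes at most $2k$ values of $\lambda$. The conditional probability is therefore at least $\alpha-o(1)$, which proves the second item.

If the two families are interchanged, the numerator becomes $A_1+iA_2x$, which vanishes at $x=(i\lambda)^{-1}$. The same bound follows. Finally, the equal mixture of $\mathcal H_1$ and $\mathcal H_2$ is pairwise independent, and two independent draws from it come from different components with probability $1/2$. This proves the third item. ∎

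## 7. COUNT-MIN SKETCHES

Suppose that each item $x$ has a total count $N_x\ge0$, and let $N=\sum_xN_x>0$. A Count-Min sketch [7] with $k$ rows of $q$ counters estimates $N_z$ by
$$\widehat N_z=\min_{i\in[k]}\ \sum_{x:\,g_i(x)=g_i(z)}N_x .$$
In our notation, Theorem 9.1 of [12] asserts the following. If $q$ is prime, $g_i=h_1+ih_2$, and $h_1,h_2$ are independent draws from any pairwise independent family, then
$$\mathbf{Pr}\bigl(\widehat N_z>N_z+\epsilon N\bigr)\le\frac2{\epsilon q^2}+\Bigl(\frac2{\epsilon q}\Bigr)^k.\tag{9}$$

### 7.1. A Counterexample

**Theorem 7.1.** *For sufficiently small $\epsilon>0$, let $q$ be the least prime with $q\ge2e/\epsilon$, and let $k=\lceil\ln(1/\epsilon)\rceil+1$. There are a pairwise independent family and an input for which the left side of (9) exceeds $1/60$, although the right side is less than $\epsilon$.*

*Proof.* The right side is at most $\epsilon/(2e^2)+\epsilon/e<\epsilon$. Let $S$ consist of $n=\lceil1/\epsilon\rceil-1$ items of count $1$, let all other items have count $0$, and take $z\notin S$. Since $\epsilon N<1$, the event in (9) is exactly $\mathcal F(z)$. By the prime number theorem, $n/q\to1/(2e)$ as $\epsilon\to0$. The third item of Theorem 6.1 gives a family for which this event has probability at least $1/(8e^2)-o(1)>1/60$. ∎

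The proof in [12] observes that an item not colliding with $z$ in every row collides with it in at most one, and concludes that the row errors caused by such items are negatively dependent. That step is valid when different items are hashed independently. It does not follow from pairwise independence.

### 7.2. Two Valid Guarantees

A guarantee can be recovered by assuming linearity or by randomizing the multipliers.

**Theorem 7.2.** *Let $k\ge2$, let $g_i=h_1+a_ih_2$ over $\mathbb F_q$, and let $h_1,h_2$ be independent draws from one family. For every input and every item $z$:*

1. *If the family is linear and the $a_i$ are fixed and distinct, then the distribution function of $\widehat N_z$ is everywhere within $\delta(k,q)$ of that under the reference scheme. If the family is also pairwise independent, then*
$$\mathbf{Pr}\bigl(\widehat N_z>N_z+\epsilon N\bigr)\le(\epsilon q)^{-k}+\delta(k,q).$$
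2. *If the family is pairwise independent, and the $a_i$ are uniform in $\mathbb F_q$ and independent of each other and of $h_1,h_2$, then (9) holds.*

**Remark 4.** The first item is informative when $k$ is fixed and $q$ is large. The second holds for all $k$, but stores $k$ additional random field elements. It is the familiar device of hashing an item to a short signature and then hashing the signature independently in each row.

*Proof.* For any $\tau$, the event $\widehat N_z>\tau$ says that the counter of $z$ exceeds $\tau$ in every row. Its indicator is a product of tests, so Theorem 4.1 gives the first assertion. With a pairwise independent family, the error in one row has mean at most $N/q$. By Markov's inequality, it exceeds $\epsilon N$ with probability at most $1/(\epsilon q)$. This completes the first item.

For the second, the items $x\ne z$ that agree with $z$ under both $h_1$ and $h_2$ have expected total count at most $N/q^2$. This total exceeds $\epsilon N/2$ with probability at most $2/(\epsilon q^2)$. Now condition on $h_1$ and $h_2$. Every remaining item collides with $z$ for at most one value of the multiplier. The contributions of these items to the $k$ rows are therefore independent, and each has mean at most $N/q$. They all exceed $\epsilon N/2$ with probability at most $(2/(\epsilon q))^k$. ∎

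## 8. CONCLUSION

With fully random hash functions, double hashing works with or without partitioning. With simple hash functions and worst-case inputs, the details matter. For fixed $k$, two draws from a linear family asymptotically simulate $k$ draws in a partitioned filter or a Count-Min sketch. The simulation can fail badly if the rows share an array, or if the family is merely pairwise independent.

Our exponent $\gamma_k$ is surely not the best possible. It would be especially useful to have a bound for linear families and fixed multipliers that remains meaningful when $k$ is of order $\log q$. We also do not know whether some fixed degree of independence, without linearity, forces the asymptotic false positive probability of the partition scheme to decay exponentially in $k$.
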